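# TAIL-MEASURABILITY UNDER RANDOM SAMPLING OF ITEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an infinite universe of items determines a latent trait even when finitely many items are deleted. We ask whether a random half of the universe determines the same trait. If each item is retained with probability $p$, almost all samples have one and the same tail-σ-field $\tau_p$. The main theorem describes exactly which families $(\tau_p)$ occur in the tail-measurable, conditionally independent models of Ellis and Junker (1997). The *necessary and sufficient* conditions are that the family increases with $p$ and that the conditional distribution of the trait given $\tau_p$ has at most one atom. Every such family occurs already in the monotone unidimensional model with three response categories. Thus a universe may satisfy that model and measure its trait perfectly, while a random 99% of its items has no long-run information at all.

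In the monotone model with two categories, on the other hand, nothing is lost at any positive sampling rate. The same is true under monotone likelihood ratio. For such items we also prove a nonparametric counterpart of the Spearman–Brown formula. In a finite test with $K$-category items, sampling multiplies the error variance of the percentile rank by at most a constant times $(K/p)^2$ on average, and this order is attained.

## 1. Introduction

Test theory relies in many places on the idea that a random part of a test measures what the whole test measures, only less precisely. The idea is present in the split-half method (Brown, 1910; Spearman, 1910) and in domain sampling (Lord & Novick, 1968). If the test is an infinite universe of items, one expects even the loss of precision to disappear, since half of the universe is still infinite.

Ellis and Junker (1997; see also Junker & Ellis, 1995) provided the concepts with which this expectation can be examined. They called a latent variable *tail-measurable* if it can be recovered from the universe after deletion of any finite set of items. They proved that conditional association and vanishing conditional dependence characterize the monotone unidimensional model with a tail-measurable trait. Omission of infinitely many items was treated by them as a symptom of biased selection. They noted that it can destroy tail-measurability, and proposed as a safeguard the much stronger requirement of *subtail-measurability*: recovery from every infinite subsequence.

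An investigator who tosses a coin for each item also omits infinitely many items, however, and does so without any bias. Does this investigator obtain the same trait? If not, what is obtained instead? To our knowledge these questions have not been raised.

Two cases are easy. A subtail-measurable trait survives by definition. A trait that is a function of a limiting mean of bounded item scores survives by the strong law of large numbers; mean scores are the basis of the consistency theory of Stout (1990) and Junker (1991). Tail-measurability does not require either property.

We will see that sampling at rate $p$ leads to a nonrandom σ-field $\tau_p$. Our main theorem is the following.

> A family $(\mathcal F_p)_{0<p\le1}$ with $\mathcal F_1=\sigma(\Theta)$ is the family $(\tau_p)$ of some universe that is conditionally independent given $\Theta$ if and only if it is increasing and the conditional distribution of $\Theta$ given each $\mathcal F_p$ has at most one atom. The universe can always be chosen to consist of three-category items that are monotone in $\Theta$.

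Binary monotone items, in contrast, allow only the constant family. It is known that stochastic ordering of the trait by the sum score holds for binary items and can fail for polytomous items (Grayson, 1988; Hemker, Sijtsma, Molenaar & Junker, 1997). The failure found here cannot be repaired by any scoring rule.

The constructions borrow two ideas from other fields. The example of section 3 is a version of the problem of detecting a path in a tree (Arias-Castro, Candès, Helgason & Zeitouni, 2008), and its threshold comes from a theorem of Kahane and Peyrière (1976). The proof of the main theorem uses the principle of secret sharing and wire-tap coding, that a few linear equations reveal nothing while somewhat more reveal everything (Ozarow & Wyner, 1984; Shamir, 1979). Such schemes rely on fresh random numbers common to all shares. Conditional independence forbids these, so they must be extracted from the trait itself. The main task is to do so without disclosing any part of the trait at too low a sampling rate.

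*Overview of the paper.* Section 2 fixes the terminology, and section 3 introduces $\tau_p$. Sections 4 and 5 give conditions under which sampling is harmless, for universes and for finite tests. Section 6 contains the characterization. Open issues and a discussion follow in sections 7 and 8. The lemmas cited in the text are proved in section 9.

## 2. Notation and Preliminary Concepts

A *universe* is a sequence $\mathbf X=(X_1,X_2,\ldots)$ of real random variables, called items. For $S\subseteq\mathbb N$, write $\mathbf X_S=(X_i:i\in S)$ and

$$\tau(\mathbf X_S)=\bigcap_n\sigma(X_i:i\in S,\ i\ge n).$$

This tail-σ-field does not depend on the order of the items. All relations between events and between σ-fields are understood up to null events.

We say that $\mathbf X$ *measures* the random variable $\Theta$ if $\sigma(\Theta)\subseteq\tau(\mathbf X)$ and the items are conditionally independent given $\Theta$. In that case $\sigma(\Theta)=\tau(\mathbf X)$ (Proposition 1 of the appendix). A universe is *tail-conditionally independent* if its items are conditionally independent given $\tau(\mathbf X)$. This is equivalent to vanishing conditional dependence (Ellis & Junker, 1997, Theorem 2). Every such universe measures some real $\Theta$, because a sub-σ-field of $\sigma(\mathbf X)$ can be generated, up to null events, by one random variable. Multidimensional traits are therefore covered wherever monotonicity is not assumed.

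The conditional distribution of $\mathbf X$ given $\Theta=\theta$ is denoted by $P_\theta$. The *monotone latent variable (LV) model* holds if the items are conditionally independent given $\Theta$ and each $P_\theta[X_i>x]$ is nondecreasing in $\theta$. Item $i$ has *monotone likelihood ratio* (MLR) if it has conditional densities $f_i$, with respect to some σ-finite measure, such that

$$f_i(x|s)f_i(y|t)\ge f_i(y|s)f_i(x|t)\qquad(x<y,\ s<t).$$

MLR implies monotonicity. For binary items the two are equivalent.

A *$p$-sample*, $0<p\le1$, is a random set $S$ that contains each index with probability $p$, independently of the other indices and of $(\mathbf X,\Theta)$. The investigator knows which items were drawn. The data are thus the *records*

$$Z_i=X_i\ \text{ if } i\in S,\qquad Z_i=*\ \text{ if } i\notin S.$$

## 3. The Sampling Filtration

The first theorem assumes no model.

*Theorem 1.* Let $\mathbf X$ be any universe.

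1. For each $p$ there is a σ-field $\tau_p$ such that $\tau(\mathbf X_S)=\tau_p$ for almost every $p$-sample $S$.
2. If $p\le q$, then $\tau_p\subseteq\tau_q\subseteq\tau_1=\tau(\mathbf X)$.
3. Almost every $p$-sample is tail-conditionally independent if and only if $\mathbf X$ is tail-conditionally independent and $\tau_p=\tau(\mathbf X)$.

*Proof.* The first statement is in Lemma 1. The second follows by drawing the $p$-sample from a $q$-sample. In the third, sufficiency is clear. For necessity, note that each finite set of items is contained in $S$ with positive probability, and must therefore be conditionally independent given $\tau_p$. Now apply Proposition 1. ∎

We call $(\tau_p)$ the *sampling filtration*. Two investigators who sample at the same rate obtain the same tail-events. Hence they agree on the tail-conditional true-scores of the items they share. Investigators who use different rates need not agree, even for simple items.

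*Example.* Let $\Theta$ be uniform on $[0,1)$. For each dyadic interval $I=[j2^{-n},(j+1)2^{-n})\subset[0,1)$ with $n\ge1$, take one binary item of the unfolding type. It is endorsed with probability $.8$ if $\Theta\in I$, and with probability $.2$ otherwise. Let the items be conditionally independent. Then

$$\tau_p=\sigma(\Theta)\ \text{ if } p\ge5/6,\qquad \tau_p\text{ is trivial if } p<5/6.$$

To prove this, let $Q$ be the distribution that the records would have if all items were independently endorsed with probability $.2$. The likelihood ratio of the first $n$ levels with respect to $Q$ is

$$M_n=2^{-n}\sum_{|I|=2^{-n}}\ \prod_{J\supseteq I}W_J,$$

where $W_J$ is $1$, $4$ or $1/4$ according as the record of item $J$ is $*$, $1$ or $0$. Under $Q$ the $W_J$ are i.i.d. with mean 1, and $E(W\log W)=\frac65p\log2$.

If $p<5/6$, Proposition 3 shows that the distribution of the records is absolutely continuous with respect to $Q$. Their tail is then trivial, and so is $\tau_p$ by Lemma 1.

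If $p\ge5/6$, the same proposition shows that the two distributions are singular. Consider the records of the items strictly inside a dyadic interval $I$. After rescaling, they have the first distribution given $\Theta\in I$, and distribution $Q$ given $\Theta\notin I$. So they determine the event $[\Theta\in I]$. Every dyadic interval is a finite union of arbitrarily short ones, so Lemma 1 gives $\sigma(\Theta)\subseteq\tau_p$. Equality follows from Proposition 1. ∎

## 4. Traits That Survive Sampling

*Theorem 2.* Suppose that $\mathbf X$ satisfies the monotone LV model with a tail-measurable $\Theta$. Each of the following conditions implies that $\tau_p=\sigma(\Theta)$ for all $p>0$.

1. The items are binary or, more generally, have MLR.
2. The items take values in $\{0,\ldots,K-1\}$, and $\inf_{i,x}P_\theta[X_i=x]>0$ for almost every $\theta$.
3. For every $n$, $\Theta$ is an almost sure limit of coordinatewise nondecreasing functions of $(X_n,\ldots,X_m)$ as $m\to\infty$.

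*Proof.* By Lemma 4, each condition implies that trait values can be told apart by monotone scores in every tail. By Lemma 3, random samples inherit this property and therefore determine $\Theta$. ∎

No lower bound on discrimination is assumed. The informative items may have density zero, and their discriminations may tend to zero. In particular, the theorem applies to traits that are not subtail-measurable.

## 5. Sampling From a Finite Test

A continuous trait that is defined up to an increasing transformation may be expressed as a percentile rank. Assume accordingly that $\Theta$ is uniform on $(0,1)$. For a test $(X_1,\ldots,X_n)$, put

$$e(S)=E\operatorname{Var}(\Theta|\mathbf X_S),\qquad e=e(\{1,\ldots,n\}).$$

Thus $e(S)$ is the least mean squared error with which the fixed subtest $S$ can estimate $\Theta$.

*Theorem 3.* There is an absolute constant $C$ with the following property. If the items are conditionally independent given $\Theta$, have MLR, and have at most $K\ge2$ categories, then the mean of $e(S)$ over $p$-samples satisfies

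$$E\,e(S)\le C\,(K/p)^2\,e.$$

For every $K\ge 2$ and $p\le1/2$ there are arbitrarily long tests of this kind with $E\,e(S)\ge\frac1{64}(K/p)^2e$.

*Proof.* The upper bound is Lemma 6. For the lower bound, let $g=\lceil1/p\rceil$, let $n$ be a multiple of $g$, and put $M=n(K-1)$. Divide the points $j/(M+1)$, $1\le j\le M$, into $n$ consecutive groups of size $K-1$. Let $X_i$ count the points of group $i$ that lie below $\Theta$. These items have MLR, and $e=1/[12(M+1)^2]$.

Divide the items into $n/g$ consecutive runs of length $g$. A run is missed entirely with probability $(1-p)^g\ge1/8$. The sampled responses are then constant on the corresponding interval of length $l=g(K-1)/(M+1)$, which contributes at least $l^3/12$ to $e(S)$. These intervals are disjoint and have total length at least $1/2$. Hence $E\,e(S)\ge g^2(K-1)^2e/16\ge(K/p)^2e/64$. ∎

For parallel items, shortening a test to a fraction $p$ multiplies the classical error variance of the mean score by $1/p$. Theorem 3 shows that with arbitrary monotone binary items and optimal scoring the worst case has order $1/p^2$, whatever the length of the test.

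## 6. Characterization of Sampling Filtrations

*Theorem 4.* Let $\Theta$ be a random variable, and let $(\mathcal F_p)_{0<p\le1}$ be σ-fields with $\mathcal F_1=\sigma(\Theta)$. The following conditions are equivalent, where the probability space may be enlarged to carry the items.

1. $(\mathcal F_p)$ is the sampling filtration of a universe that measures $\Theta$.
2. $\mathcal F_p\subseteq\mathcal F_q$ for $p\le q$, and for each $p$ the conditional distribution of $\Theta$ given $\mathcal F_p$ has almost surely at most one atom.
3. $(\mathcal F_p)$ is the sampling filtration of a universe of three-category items that measures $\Theta$ and satisfies the monotone LV model with $\Theta$.
4. $(\mathcal F_p)$ is the sampling filtration of a universe of binary items, not necessarily monotone, that measures $\Theta$.

*Proof.* Condition 1 implies 2 by Theorem 1 and Lemma 7. Condition 2 implies 3 and 4 by Lemma 11. Each of these implies 1. ∎

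Condition 2 says that the information in $\tau_p$ never leaves two trait values that both have positive conditional probability. It may leave a continuum of values, or one value of positive probability together with a continuum. We consider three consequences.

*1. Countable ambiguity is impossible.*

*Corollary 1.* Suppose that $\mathbf X$ measures $\Theta$. If the conditional distribution of $\Theta$ given $\tau_p$ is almost surely discrete, then $\tau_p=\sigma(\Theta)$.

*Proof.* A discrete distribution with at most one atom is a point mass. ∎

So tail-measurable latent class models survive sampling, without any monotonicity. Also, if $\Theta$ is standard normal, a random half cannot have tail-σ-field $\sigma(|\Theta|)$. By Theorem 4 its tail-σ-field can be generated by the sign of $\Theta$, by its integer part, or by $\max(\Theta,0)$. The filtration may also grow continuously. If $\Theta$ encodes a Brownian path on $[0,1]$, there is a monotone universe for which $\tau_p$ is generated by the path up to time $p$.

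*2. Every threshold occurs in the monotone model.*

*Corollary 2.* Let $\Theta$ be uniform on $(0,1)$ and $0<p_c\le1$. There is a three-category universe that satisfies the monotone LV model with $\Theta$, such that $\tau_p=\sigma(\Theta)$ for $p\ge p_c$ and $\tau_p$ is trivial for $p<p_c$. For $p<p_c$, almost every $p$-sample violates vanishing conditional dependence.

*Proof.* Apply Theorem 4. In its construction every $P_\theta[X_i=2]$ is nondecreasing and nonconstant (Lemma 8), so any two items are dependent. A sample with trivial tail is therefore not tail-conditionally independent. ∎

These universes satisfy both manifest conditions of Ellis and Junker. Yet their samples below the threshold admit no conditionally independent model with a tail-measurable trait, of any dimension.

*3. Theorem 3 fails under monotonicity alone.*

*Corollary 3.* For every $p<1$ and $\delta>0$ there is a finite three-category test that satisfies the monotone LV model with a uniform $\Theta$, such that

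$$e<\delta\qquad\text{and}\qquad E\,e(S)>\operatorname{Var}(\Theta)-\delta.$$

*Proof.* Take $p_c=1$ in Corollary 2. By backward martingale convergence and dominated convergence, the second inequality holds for $p$-samples from $(X_n,X_{n+1},\ldots)$ if $n$ is large. It then holds for samples from each $(X_n,\ldots,X_m)$. The first inequality holds for large $m$ by tail-measurability. ∎

## 7. Issues for Future Research

*Computing the filtration.* Theorem 4 identifies the possible filtrations. It does not give a formula for $\tau_p$ in terms of given response functions. The example shows that such a formula must weigh the information in the items against the number of trait values that compete.

*The best constant.* Our proof of Theorem 3 gives $C=192^2$, and no effort was made to reduce this. For practical use one would want the exact worst case for binary items.

*Multidimensional parametric models.* Theorem 2 uses the order of the real line. It would be useful to know which multidimensional item response models have a constant filtration for all item parameters.

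## 8. Discussion

Survival under random sampling is a requirement that lies between tail-measurability and subtail-measurability. It is the one that matters when a trait is interpreted as a property of a domain from which items are drawn without bias. For monotone binary items and for MLR items, it follows from tail-measurability (Theorem 2). For general monotone items it is an additional assumption, even with only three categories. Indeed, the monotone model then restricts the sampling filtration no more than conditional independence does (Theorem 4).

The three-category universes that we construct are not meant as descriptions of existing tests. Their information is carried by a middle category that is rarely chosen. Theorem 2 shows that, with a bounded number of categories, rare categories and the need for nonmonotone scoring are features of every monotone counterexample.

## 9. Appendix: Lemmas and Proofs

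### Notation and General Facts

For distributions $P,Q$ with densities $f,g$, put $\rho=\int\sqrt{fg}$ (the *affinity*) and $\alpha=\int\min(f,g)$. The total variation distance is $\|P-Q\|=1-\alpha$. The likelihood ratio test $\varphi=\mathbf 1[g>f]$ has error sum $P\varphi+Q(1-\varphi)=\alpha$, where $P\varphi=\int\varphi\,dP$. The affinity of the distributions of item $i$ at $s$ and $t$ is $\rho_i(s,t)$, and $d_i=1-\rho_i$. Conditional distributions are written $\mathcal L(\cdot|\cdot)$. We use the standard facts that densities of kernels on the real line can be chosen jointly measurable, and that their atoms can be enumerated measurably.

*Proposition 1* (Ellis & Junker, 1997, Theorem 4). If the items are conditionally independent given a σ-field $\mathcal F\subseteq\tau(\mathbf X)$, then $\mathcal F=\tau(\mathbf X)$.

*Proposition 2.* We have $\rho^2/2\le\alpha\le\rho$ and $\|P-Q\|^2\le2(1-\rho)=\int(\sqrt f-\sqrt g)^2$. Affinities multiply over independent coordinates. Two infinite product measures are singular if and only if the product of the affinities is zero (Kakutani, 1948).

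*Proposition 3* (Kahane & Peyrière, 1976, Theorem 1). Attach i.i.d. nonnegative weights $W_J$ with mean 1 to the dyadic intervals, and define $M_n$ as in section 3. If $E(W\log W)<\log2$, then $M_n$ converges in $L^1$. Otherwise $M_n\to0$ almost surely.

### Lemmas Concerning Random Samples

*Lemma 1.* The σ-field $\tau(\mathbf X_S)$ equals a fixed σ-field $\tau_p$ for almost every $p$-sample. An event $A$ of the original probability space belongs to $\tau_p$ if and only if $A\in\sigma(Z_n,Z_{n+1},\ldots)$ for all $n$.

*Proof.* For $f$ in the separable space $L^2(\sigma(\mathbf X))$, martingale convergence gives

$$E(f|\tau(\mathbf X_S))=\lim_n\lim_mE(f|\mathbf X_{S\cap[n,m]}).$$

This is a Borel function of $S$ with values in $L^2$, and it is unaffected by finite changes of $S$. By Kolmogorov's zero-one law it is almost surely constant. Let $f$ run through a countable dense set. It follows that the conditional expectation operator, and hence the σ-field, is almost surely constant.

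Because $S$ is independent of $(\mathbf X,\mathbf 1_A)$, the number $E|\mathbf 1_A-P(A|Z_n,\ldots,Z_m)|$ is the mean over $S$ of $E|\mathbf 1_A-P(A|\mathbf X_{S\cap[n,m]})|$. Letting $m\to\infty$ proves the second assertion. ∎

*Lemma 2.* If $\mathbf X$ measures $\Theta$, there is a Borel set $\Xi$ with $P[\Theta\in\Xi]=1$ such that $\sum_id_i(s,t)=\infty$ for all distinct $s,t\in\Xi$.

*Proof.* Write $\Theta=g_n(X_n,X_{n+1},\ldots)$ almost surely. Let $\Xi$ be the set of $\theta$ with $P_\theta[g_n=\theta]=1$ for all $n$. For distinct $s,t\in\Xi$, the measures $P_s$ and $P_t$ are singular on each tail. So $\prod_{i\ge n}\rho_i(s,t)=0$ for every $n$, which forces the sum to diverge. ∎

### Lemmas Concerning Monotone Scores

Assume the monotone LV model with a tail-measurable $\Theta$. A *monotone score* is a coordinatewise nondecreasing Borel function $\varphi$ of finitely many items, with values in $[0,1]$. By quantile coupling, $P_\theta\varphi$ is nondecreasing in $\theta$. For $s<t$ and $A\subseteq\mathbb N$, define

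$$\beta_A=\inf\{P_s\varphi+P_t(1-\varphi):\varphi\text{ a monotone score of items in }A\}.$$

Say that $A$ *separates* $s$ and $t$ if $\beta_{A\cap[n,\infty)}=0$ for every $n$.

*Lemma 3.* If $\mathbb N$ separates all pairs $s<t$ in a set $\Xi$ of probability one, then $\tau_p=\sigma(\Theta)$ for all $p$.

*Proof.* Fix $s<t$ in $\Xi$. We first show that

$$\beta_{A\cup B}\ge\beta_A\beta_B\qquad\text{for disjoint }A,B.\tag{1}$$

Assume $\beta_B>0$. Given a monotone score $\varphi$ on $A\cup B$, let $u$ and $v$ be the functions of $\mathbf X_A$ obtained by integrating out $\mathbf X_B$ under $P_s$ and $P_t$, respectively. Then $u+1-v\ge\beta_B$ pointwise. So the monotone score $\psi=\min(1,u/\beta_B)$ satisfies $u\ge\beta_B\psi$ and $1-v\ge\beta_B(1-\psi)$. Consequently

$$P_s\varphi+P_t(1-\varphi)\ge\beta_B\{P_s\psi+P_t(1-\psi)\}\ge\beta_A\beta_B.$$

Now assign the items independently and uniformly to $k\ge1/p$ classes. By (1), for each $n$ some class $A$ has $\beta_{A\cap[n,\infty)}=0$. One class does so for infinitely many $n$, and hence separates $s$ and $t$. By symmetry, a $(1/k)$-sample separates with probability at least $1/k$. Separation is a Borel property of the sample that is unaffected by finite changes, so this probability is 1. It is preserved by adding items, so almost every $p$-sample separates $s$ and $t$.

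For each rational $c$ with $0<P[\Theta>c]<1$ and each rational $\delta>0$, choose $s\le c<t$ in $\Xi$ with $P[s<\Theta<t]<\delta$. Almost every $S$ separates all these countably many pairs. Every tail of such an $S$ has a monotone score with $P_s\varphi+P_t(1-\varphi)<\delta$. By monotonicity in $\theta$, we get $E|\varphi-\mathbf 1[\Theta>c]|<2\delta$. Thus $\sigma(\Theta)\subseteq\tau_p\subseteq\tau(\mathbf X)=\sigma(\Theta)$. ∎

*Lemma 4.* Each condition of Theorem 2 implies the hypothesis of Lemma 3.

*Proof.* *Condition 1.* The ratio $f_i(\cdot|t)/f_i(\cdot|s)$ is nondecreasing where it is not $0/0$, and extends to a nondecreasing function $L_i$ with values in $[0,\infty]$. With the convention $0\cdot\infty=0$, the likelihood ratio test $\mathbf 1[\prod_{i=n}^mL_i>1]$ is a monotone score. Its error sum is at most $\prod_{i=n}^m\rho_i(s,t)$, which tends to 0 by Lemma 2.

*Condition 2.* Put $c=\inf_{i,x}P_s[X_i=x]$ and $\delta_i=\max_x(P_t[X_i>x]-P_s[X_i>x])$. Category probabilities at $s$ and $t$ differ by at most $2\delta_i$, so $2d_i\le4K\delta_i^2/c$. Hence $\sum\delta_i^2=\infty$ by Lemma 2. Dichotomize each item at a maximizing $x$. By Proposition 2, the resulting binary items have affinities at most $1-\delta_i^2/2$. The preceding argument applies to them.

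*Condition 3.* For almost every $\theta$, the estimators from every tail converge to $\theta$ almost surely under $P_\theta$. Use the indicator that the estimator exceeds $(s+t)/2$. ∎

### Lemmas Concerning Finite Tests

Assume the hypotheses of Theorem 3. Let $\alpha_S(s,t)$ be the value of $\alpha$ for the distributions of $\mathbf X_S$ at $s$ and $t$. Double integrals extend over $0<s<t<1$. The left inequality below is a form of the bound of Ziv and Zakai (1969; Chazan, Zakai & Ziv, 1975).

*Lemma 5.* For every fixed $S$,

$$\tfrac12\iint(t-s)\alpha_S(s,t)\,ds\,dt\ \le\ e(S)\ \le\ 6\iint(t-s)\alpha_S(s,t)\,ds\,dt.$$

*Proof.* Put $x=t-s$ and $\hat\Theta=E(\Theta|\mathbf X_S)$. Then

$$\alpha_S(s,t)\le P_s[\hat\Theta-s\ge x/2]+P_t[t-\hat\Theta>x/2].$$

Multiply by $x$ and integrate. The two terms contribute at most $2E(\hat\Theta-\Theta)_+^2$ and $2E(\Theta-\hat\Theta)_+^2$, which proves the left inequality.

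Next, let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\mathbf X_S$. Put $J=(s-x,s]$ and $J'=[t,t+x)$. The likelihood ratio test $\varphi$ between $s$ and $t$ is a monotone score, as in Lemma 4. Since $(\Theta',\mathbf X_S)$ is distributed as $(\Theta,\mathbf X_S)$,

$$P[\Theta\in J,\Theta'\in J']\le P[\Theta\in J,\varphi=1]+P[\Theta'\in J',\varphi=0]\le x\,\alpha_S(s,t).$$

Integrate over $(s,t)$. For given $\Theta<\Theta'$, the event on the left says that $s,t$ cut $[\Theta,\Theta']$ into three pieces of which the middle one is longest. These pairs have area $(\Theta'-\Theta)^2/6$. Finally, $E(\Theta'-\Theta)_+^2=e(S)$. ∎

*Lemma 6.* $E\,e(S)\le192^2(K/p)^2e$.

*Proof.* Put $d=\sum_id_i$. We first show that for $s=s_0<\cdots<s_k=t$,

$$\sum_{j=1}^kd(s_{j-1},s_j)\le K\,d(s,t).\tag{2}$$

Fix an item, label its categories $0,\ldots,K-1$, and write $g_a(x)=\sqrt{f_i(x|a)}$. For $a<b<c$, the Cauchy–Binet formula and MLR give

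$$\rho_i(a,b)\rho_i(b,c)-\rho_i(a,c)=\sum_{x<y}\{g_a(x)g_b(y)-g_a(y)g_b(x)\}\{g_b(x)g_c(y)-g_b(y)g_c(x)\}\ge0.$$

Hence $\rho_i(s,t)\le\exp(-z)$, where $z=\sum_jd_i(s_{j-1},s_j)$. Each term of $z$ is at most the corresponding total variation distance. By monotone coupling, that distance is at most the increase of $E(X_i|\Theta=\theta)$ over the subinterval. So $z\le K-1$, and

$$d_i(s,t)\ge1-\exp(-z)\ge z/(1+z)\ge z/K.$$

Summing over $i$ proves (2).

If $d(s,t)\le1/2$, the whole test has affinity at least $1/2$, so its $\alpha$ is at least $1/8$. By Lemma 5,

$$B:=\iint(t-s)\mathbf 1[d(s,t)\le1/2]\,ds\,dt\le16e.$$

For the sample we have $E\alpha_S\le\prod_i(1-pd_i)\le\exp(-pd)$. Given $(s,t)$, let $k$ be the least of $1,2,4,\ldots$ with $k\ge4Kd(s,t)$. Then $d(s,t)\ge(k-1)/(8K)$. Cut $[s,t]$ into $k$ equal pieces. By (2), at least half of them have $d\le1/2$. With $\gamma=p/(8K)$ and $s_{jk}=s+j(t-s)/k$, it follows that

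$$E\alpha_S(s,t)\le\sum_{k=1,2,4,\ldots}\exp\{-\gamma(k-1)\}\,\frac2k\sum_{j=1}^k\mathbf 1[d(s_{j-1,k},s_{jk})\le1/2].$$

The linear map $(s,t)\mapsto(s_{j-1,k},s_{jk})$ has determinant $1/k$ and divides $t-s$ by $k$. So each indicator, integrated against $(t-s)\,ds\,dt$, gives at most $k^2B$. By Lemma 5,

$$E\,e(S)\le192\,e\sum_{k=1,2,4,\ldots}k^2\exp\{-\gamma(k-1)\}.$$

Since $k^2=\frac83\int_{k/2}^kx\,dx$ and $\gamma\le1/16$, the sum is at most

$$\tfrac83\exp(\gamma)\int_0^\infty x\exp(-\gamma x)\,dx\le3/\gamma^2=192(K/p)^2.\qquad∎$$

### Lemma Concerning Atoms

*Lemma 7.* If $\mathbf X$ measures $\Theta$, then $\pi=\mathcal L(\Theta|\tau_p)$ has almost surely at most one atom.

*Proof.* Otherwise there are a nonnull event $C\in\tau_p$ and $\tau_p$-measurable variables $\xi<\xi'$ such that $\pi\{\xi\}>0$ and $\pi\{\xi'\}>0$ on $C$. Since $\pi(\Xi)=1$ for the set $\Xi$ of Lemma 2, both variables lie in $\Xi$ almost surely on $C$. Note that $C,\xi,\xi'$ are determined by $\Theta$.

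The distributions of $Z_i$ at $s$ and $t$ have affinity $1-pd_i(s,t)$. Let $\varphi_{nm}$ be the likelihood ratio test between the values $\xi$ and $\xi'$, based on $Z_n,\ldots,Z_m$. Conditioning on $\Theta$ gives

$$P(C\cap[\Theta=\xi,\varphi_{nm}=1])+P(C\cap[\Theta=\xi',\varphi_{nm}=0])\le E\,\mathbf 1_C\prod_{i=n}^m\{1-pd_i(\xi,\xi')\}.$$

By Lemma 2 we can choose $m(n)$ so that this is at most $2^{-n}$. By the Borel–Cantelli lemma, $B=\limsup_n[\varphi_{n,m(n)}=1]$ contains $C\cap[\Theta=\xi']$ and is disjoint from $C\cap[\Theta=\xi]$. By Fubini's theorem, the same holds for the section $B_S$ at almost every $S$.

For almost every $S$, the variables $\xi,\xi'$ are measurable with respect to every tail of $\mathbf X_S$. Hence $B_S\in\tau(\mathbf X_S)=\tau_p$. Therefore

$$0=P((C\setminus B_S)\cap[\Theta=\xi'])=E\,\mathbf 1_{C\setminus B_S}\pi\{\xi'\},$$

so $C\subseteq B_S$. But then $C\cap[\Theta=\xi]$ is null, contrary to $\pi\{\xi\}>0$ on $C$. ∎

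### Lemmas Concerning the Construction of Universes

Assume condition 2 of Theorem 4. After a strictly increasing transformation, $\Theta$ takes values in $(0,1)$. A *step function* is a function that is constant on the dyadic intervals of some level. Throughout, $\Gamma$ is a finite subset of $(0,1]$ that contains 1. Let $V_m=\{0,1\}^m$, with arithmetic modulo 2. A *label* is an element of $V_m\cup\{\circ\}$, where $\circ$ is a blank.

The first lemma builds a block of items that shows whether a label is blank at rates $r\ge q$. At lower rates it makes a uniformly distributed label look blank.

*Lemma 8.* Given $q\in\Gamma$ and $\eta>0$, there is an $m$ with the following property. For every step function $w:(0,1)\to V_m\cup\{\circ\}$ there is a finite block of conditionally independent, monotone, three-category items, whose response functions are step functions, such that the statements below hold. Here $Q^r_\theta$ is the distribution of the block's records at rate $r\in\Gamma$ given $\theta$, the $\Lambda^r_x$ are distributions indexed by the labels $x$, and $\bar\Lambda^r=2^{-m}\sum_{x\in V_m}\Lambda^r_x$.

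1. $\|Q^r_\theta-\Lambda^r_{w(\theta)}\|\le\eta$ for all $\theta$.
2. If $r<q$, then $\|\bar\Lambda^r-\Lambda^r_\circ\|\le\eta$.
3. If $r\ge q$, some function of the set $\{i:Z_i=1\}$ equals $\mathbf 1[w(\theta)\ne\circ]$ with $Q^r_\theta$-probability at least $1-\eta$, for all $\theta$.

*Proof.* Choose $u\in(0,q)$ larger than every element of $\Gamma$ below $q$, and put $\lambda=m/u$.

*An ideal experiment.* Given a label $x$, draw a Poisson number $\kappa$, with mean $r\lambda$, of independent pairs $(v,c)$. The vector $v$ is uniform on $V_m$. If $x\in V_m$, then $c=v\cdot x$. If $x=\circ$, then $c$ is an independent fair bit.

Suppose $r<q$. The vectors are linearly dependent with probability at most $E\min(1,2^{\kappa-m})$. This tends to 0 as $m\to\infty$, because $\kappa/m\to r/u<1$ in probability. If they are linearly independent and $x$ is uniform on $V_m$, the bits $c$ are independent and fair, exactly as for $x=\circ$.

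Suppose $r\ge q$. Declare the label nonblank if the equations $v\cdot y=c$ have a common solution $y$. This is always correct for $x\in V_m$. For $x=\circ$ it is wrong with probability at most $E\min(1,2^{m-\kappa})$, which tends to 0 because $r/u>1$.

Fix $m$ so that these bounds are below $\eta/2$ for all $r\in\Gamma$.

*The items.* Let $w$ be constant on the $L\ge2$ dyadic intervals of some level. Number them $0,\ldots,L-1$ from left to right, and let $l(\theta)$ be the number of the one containing $\theta$. Put $b_{vc}(x)=\mathbf 1[v\cdot x=c]$ for $x\in V_m$, and $b_{vc}(\circ)=1/2$. Take $N$ so large that $\varepsilon=\lambda2^{-m}/N\le1/(4L)$. For each $(v,c)\in V_m\times\{0,1\}$, take $N$ items with

$$P_\theta[X=2]=\tfrac12+\varepsilon\,l(\theta),\qquad P_\theta[X=1]=\varepsilon\,b_{vc}(w(\theta)),$$

and the remaining probability on 0. From one interval to the next, $l$ rises by 1 while $b_{vc}(w)$ falls by at most 1. So both $P_\theta[X\ge2]$ and $P_\theta[X\ge1]$ are nondecreasing.

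Under $\Lambda^r_x$, let the records be independent. A record of type $(v,c)$ is 1 with probability $r\varepsilon b_{vc}(x)$. Otherwise it is drawn from $(*,0,2)$ with probabilities $(1-r,r/2,r/2)$.

Compare one record under $Q^r_\theta$ and $\Lambda^r_{w(\theta)}$ as $N\to\infty$, with $m$ and $L$ fixed. The probabilities of 1 agree. For each other symbol they are both zero or have ratio $1+O(\varepsilon)$, uniformly in $\theta$. The affinity is thus $1-O(\varepsilon^2)$. There are $2\lambda/\varepsilon$ items, so the block has affinity $1-O(\varepsilon)$. This gives statement 1 for large $N$.

Finally, count the records equal to 1 for each type $(v,c)$. Under $\Lambda^r_x$ the counts are independent binomials. They converge in total variation to the Poisson counts of the ideal experiment. Given the counts, the distribution of the records does not depend on $x$. This gives statement 2 for large $N$. The counts have the same distribution under $Q^r_\theta$ as under $\Lambda^r_{w(\theta)}$, which gives statement 3. ∎

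We must now extract suitable labels from $\Theta$. Let $\pi_r=\mathcal L(\Theta|\mathcal F_r)$, and let $D_r\in\mathcal F_r$ be the event that $\pi_r$ has an atom. Let $a_r$ be that atom on $D_r$, and $1/2$ elsewhere. Note that $P(D_1)=1$. Because the atom is unique, every $\mathcal F_r$-measurable $\xi$ satisfies

$$[\Theta=\xi]\subseteq D_r\cap[\Theta=a_r].\tag{3}$$

Call a random variable $U$ *diffuse over $\mathcal F$ on $C$* if $P(C\cap[U=\xi])=0$ for every $\mathcal F$-measurable $\xi$. A *task for $\Gamma$* is a pair $(q,B)$ with $q\in\Gamma$ and $B\in\mathcal F_q$, such that $\Theta$ is diffuse over $\mathcal F_r$ on $B$ for all $r\in\Gamma$ below $q$.

*Lemma 9.* If $q\in\Gamma$, every $A\in\mathcal F_q$ is the symmetric difference of finitely many events $B$ belonging to tasks $(q',B)$ with $q'\le q$.

*Proof.* If $q=\min\Gamma$, then $(q,A)$ is a task. Otherwise let $r$ be the predecessor of $q$ in $\Gamma$. Write $A=[\Theta\in J]$ with $J$ Borel, and put $A'=D_r\cap[a_r\in J]\in\mathcal F_r$. The events $A$ and $A'$ agree on $D_r\cap[\Theta=a_r]$. By (3), $(q,A\,\Delta\,A')$ is a task. Apply induction to $A'$. ∎

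The next lemma produces a label that, at each rate, is either permitted information or nearly pure noise. Its last step is the random hashing argument of Impagliazzo, Levin and Luby (1989).

*Lemma 10.* Let $(q,B)$ be a task for $\Gamma$, let $\mathcal G\subseteq\sigma(\Theta)$ be a finite σ-field, and let $m\ge1$ and $\eta>0$. There are a $\sigma(\Theta)$-measurable label $W$ with $[W\ne\circ]=B$ and events $C_r\subseteq B$, $r\in\Gamma$, such that:

1. If $r<q$, then $C_r=B$.
2. If $r\ge q$, then $C_r\in\mathcal F_r$, and outside $C_r$ the label $W$ agrees with an $\mathcal F_r$-measurable label.
3. For each $r\in\Gamma$, with $\mathcal H=\mathcal F_r\vee\mathcal G$,
$$E\sum_{x\in V_m}\bigl|P(C_r\cap[W=x]\,|\,\mathcal H)-2^{-m}P(C_r|\mathcal H)\bigr|\le\eta.$$

*Proof.* Let $T$ be the least $t\in\Gamma$ with $t\ge q$ for which $D_t$ occurs. Put $U=a_T$ and $C_r=B\cap[T>r]$. We will set $W=h(U)$ on $B$, for a step function $h$ with values in $V_m$, and $W=\circ$ elsewhere. Statements 1 and 2 then hold for every $h$.

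We claim that $U$ is diffuse over $\mathcal F_r$ on $C_r$. Let $\xi$ be $\mathcal F_r$-measurable, and let $t\in\Gamma$ with $t\ge q$ and $t>r$. The event $A=B\cap[T=t]\cap[a_t=\xi]$ belongs to $\mathcal F_t$ and is contained in $D_t$. So

$$P(A\cap[\Theta=\xi])=E\,\mathbf 1_A\pi_t\{a_t\},$$

which is positive unless $A$ is null. But the left side is zero. For $r<q$ this holds because $(q,B)$ is a task. For $r\ge q$ it follows from (3), since $A$ is disjoint from $D_r$. Taking the union over $t$ proves the claim.

On each atom of $\mathcal G$, an $\mathcal H$-measurable variable agrees with an $\mathcal F_r$-measurable one. So $U$ is also diffuse over $\mathcal H$ on $C_r$. It follows that the random measure $\mu_r=P(C_r\cap[U\in\cdot\,]\,|\,\mathcal H)$ is almost surely atomless, since otherwise one could take $\xi$ to be a heaviest atom. Therefore $E\sum_I\mu_r(I)^2\to0$, where $I$ runs through the dyadic intervals of a level that tends to infinity.

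Choose the values of $h$ on these intervals independently and uniformly from $V_m$. The difference in statement 3 is $\sum_I\mu_r(I)(\mathbf 1[h(I)=x]-2^{-m})$. Its mean square over $h$ is at most $\sum_I\mu_r(I)^2$. At a sufficiently fine level, the left sides of statement 3, summed over $r\in\Gamma$, thus have mean at most $\eta$. Some $h$ satisfies all the required inequalities. ∎

*Lemma 11.* Condition 2 of Theorem 4 implies conditions 3 and 4.

*Proof.* *Reduction to countably many rates.* For $f$ in a countable dense subset of $L^2(\sigma(\Theta))$, the function $p\mapsto\|E(f|\mathcal F_p)\|_2$ is nondecreasing. Let $R$ be the countable set consisting of all discontinuity points of these functions and all rationals in $(0,1]$. For $p\notin R$,

$$\bigvee_{r\in R,\ r<p}\mathcal F_r=\mathcal F_p=\bigcap_{r\in R,\ r>p}\mathcal F_r.$$

Since $\tau_p$ increases with $p$, it suffices to achieve $\tau_r=\mathcal F_r$ for $r\in R$.

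*Construction.* Take finite sets $\Gamma_n\uparrow R$ that contain 1. For each $r\in R$, take events $A_{r1},A_{r2},\ldots$ that generate $\mathcal F_r$. At stage $n$, use Lemma 9 to decompose each $A_{rj}$ with $r\in\Gamma_n$ and $j\le n$ into tasks for $\Gamma_n$. List all tasks, stage after stage, as $(q_k,B_k)$, $k=1,2,\ldots$, and put $\eta_k=2^{-k}$.

Suppose that blocks $1,\ldots,k-1$ have been built. Let $\mathcal G_k$ be generated by the events $[\Theta\in I]$, for the dyadic intervals $I$ of one level. Choose this level higher than that of $\mathcal G_{k-1}$, and so high that all response functions of the earlier blocks are constant on its intervals. With the set $\Gamma_n$ of the current stage and $\eta=\eta_k$, make the following choices in order.

1. Take $m$ from Lemma 8 for $q_k$.
2. Take a label $W_k$ from Lemma 10 for $(q_k,B_k)$, $\mathcal G_k$ and $m$.
3. Take a step function $w_k$ with $P[w_k(\Theta)\ne W_k]\le\eta_k$.
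4. Take block $k$ from Lemma 8 for $w_k$.

Let $\mathbf X$ consist of all blocks, with all items conditionally independent given $\Theta$. It satisfies the monotone LV model. Fix $r\in R$, and let $\mathbf Z^k$ denote the records of block $k$ at rate $r$. We consider only stages so late that $r\in\Gamma_n$.

*Proof that $\mathcal F_r\subseteq\tau_r$.* At every late stage, $A_{rj}$ is a symmetric difference of events $B_k$ of that stage with $q_k\le r$. By statement 3 of Lemma 8, each $B_k$ can be decided from $\mathbf Z^k$ with error probability at most $2\eta_k$. The sum of these errors tends to 0 with the stage. Hence $A_{rj}\in\tau_r$ by Lemma 1. The case $r=1$ shows that $\mathbf X$ measures $\Theta$, so $\tau_r\subseteq\tau(\mathbf X)=\sigma(\Theta)$.

*Proof that $\tau_r\subseteq\mathcal F_r$.* Put $\mathcal H_k=\mathcal F_r\vee\mathcal G_k$. Let $\Lambda_x$, $\bar\Lambda$ and $C$ be the objects of Lemmas 8 and 10 for block $k$ and rate $r$. Define the random distribution

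$$\nu_k=\begin{cases}\Lambda_\circ&\text{if } r<q_k,\\ \mathbf 1_C\,\bar\Lambda+\mathbf 1_{C^c}\,\Lambda_{W_k}&\text{if } r\ge q_k.\end{cases}$$

It is $\mathcal F_r$-measurable by statement 2 of Lemma 10. We claim that

$$E\,\|\mathcal L(\mathbf Z^k|\mathcal H_k)-\nu_k\|\le4\eta_k.\tag{4}$$

By statement 1 of Lemma 8 and the choice of $w_k$, the mean distance between $\mathcal L(\mathbf Z^k|\mathcal H_k)$ and $E(\Lambda_{W_k}|\mathcal H_k)$ is at most $2\eta_k$. By statement 3 of Lemma 10, the latter is within mean distance $\eta_k$ of

$$P(C|\mathcal H_k)\,\bar\Lambda+E(\mathbf 1_{C^c}\Lambda_{W_k}|\mathcal H_k).$$

If $r\ge q_k$, this expression equals $\nu_k$. If $r<q_k$, then $W_k=\circ$ outside $C$, so it is within $\eta_k$ of $\nu_k$ by statement 2 of Lemma 8. This proves (4).

Let $j<k$. The distribution of $(\mathbf Z^j,\ldots,\mathbf Z^{k-1})$ given $\Theta$ is $\mathcal G_k$-measurable. Therefore

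$$\mathcal L(\mathbf Z^j,\ldots,\mathbf Z^k|\mathcal H_k)=\mathcal L(\mathbf Z^j,\ldots,\mathbf Z^{k-1}|\mathcal H_k)\otimes\mathcal L(\mathbf Z^k|\mathcal H_k).$$

Apply (4) and condition on $\mathcal H_j$, with respect to which $\nu_k$ is measurable. This gives

$$E\,\|\mathcal L(\mathbf Z^j,\ldots,\mathbf Z^k|\mathcal H_j)-\mathcal L(\mathbf Z^j,\ldots,\mathbf Z^{k-1}|\mathcal H_j)\otimes\nu_k\|\le4\eta_k.$$

By induction on $k$,

$$E\,\|\mathcal L(\mathbf Z^j,\ldots,\mathbf Z^k|\mathcal H_j)-\nu_j\otimes\cdots\otimes\nu_k\|\le8\cdot2^{-j}.$$

The product is $\mathcal F_r$-measurable. Hence

$$E\,|P(A|\mathcal H_j)-P(A|\mathcal F_r)|\le16\cdot2^{-j}\tag{5}$$

for all $A\in\sigma(\mathbf Z^j,\ldots,\mathbf Z^k)$, and by approximation for all $A\in\sigma(\mathbf Z^j,\mathbf Z^{j+1},\ldots)$.

Now let $A\in\tau_r$. By Lemma 1, inequality (5) holds for all large $j$. Since $A\in\sigma(\Theta)$ and $\mathcal H_j\uparrow\sigma(\Theta)$, we have $P(A|\mathcal H_j)\to\mathbf 1_A$ in $L^1$. Thus $\mathbf 1_A=P(A|\mathcal F_r)$, that is, $A\in\mathcal F_r$. This establishes condition 3.

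*The binary universe.* Put $Y_i=\mathbf 1[X_i=1]$. These items are conditionally independent given $\Theta$. Their sampling filtration is contained in that of $\mathbf X$. It contains $\mathcal F_r$ at each rate $r\in R$, because the decisions in Lemma 8 use only the set of records equal to 1. This establishes condition 4. ∎

## References

Arias-Castro, E., Candès, E.J., Helgason, H., & Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics, 36,* 1726–1757.

Brown, W. (1910). Some experimental results in the correlation of mental abilities. *British Journal of Psychology, 3,* 296–322.

Chazan, D., Zakai, M., & Ziv, J. (1975). Improved lower bounds on signal parameter estimation. *IEEE Transactions on Information Theory, 21,* 90–93.

Ellis, J.L., & Junker, B.W. (1997). Tail-measurability in monotone latent variable models. *Psychometrika, 62,* 495–523.

Grayson, D.A. (1988). Two-group classification in latent trait theory: Scores with monotone likelihood ratio. *Psychometrika, 53,* 383–392.

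Hemker, B.T., Sijtsma, K., Molenaar, I.W., & Junker, B.W. (1997). Stochastic ordering using the latent trait and the sum score in polytomous IRT models. *Psychometrika, 62,* 331–347.

Impagliazzo, R., Levin, L.A., & Luby, M. (1989). Pseudo-random generation from one-way functions. *Proceedings of the 21st ACM Symposium on Theory of Computing,* 12–24.

Junker, B.W. (1991). Essential independence and likelihood-based ability estimation for polytomous items. *Psychometrika, 56,* 255–278.

Junker, B.W., & Ellis, J.L. (1997). A characterization of monotone unidimensional latent variable models. *Annals of Statistics, 25,* 1327–1343.

Kahane, J.-P., & Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics, 22,* 131–145.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics, 49,* 214–224.

Lord, F.M., & Novick, M.R. (1968). *Statistical theories of mental test scores.* Reading, MA: Addison-Wesley.

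Ozarow, L.H., & Wyner, A.D. (1984). Wire-tap channel II. *AT&T Bell Laboratories Technical Journal, 63,* 2135–2157.

Shamir, A. (1979). How to share a secret. *Communications of the ACM, 22,* 612–613.

Spearman, C. (1910). Correlation calculated from faulty data. *British Journal of Psychology, 3,* 271–295.

Stout, W. (1990). A new item response theory modeling approach with applications to unidimensionality assessment and ability estimation. *Psychometrika, 55,* 293–325.

Ziv, J., & Zakai, M. (1969). Some lower bounds on signal parameter estimation. *IEEE Transactions on Information Theory, 15,* 386–391.
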